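# Quadratic Optimal Control of Linear Complementarity Systems: global approximation for bounded regular data and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of approximating the global infimum in quadratic optimal control of linear complementarity systems (LCS). The initial state is given, the final state is free, and the data and the horizon are bounded. Either the complementarity problem has a Lipschitz solution map, or the control enters it invertibly and the cost is coercive. For $n$ states, $m$ complementarity pairs and accuracy $\varepsilon=2^{-L}$, put $n_*=\min\{n,mL/\log L\}$. A pruned direct method finds a globally $\varepsilon$-optimal trajectory in time $\varepsilon^{-O(m+n_*)}$, up to a factor polynomial in the size of the data. Conversely, let $n$ and $m$ grow regularly and at most polynomially in $L$, with $n/m$ above a constant. Then the exponent cannot be $o(n_*/\log L)$ under the exponential time hypothesis. It cannot be $o(n_*)$ unless all nondeterministic computations in polynomial time and linear space can be simulated in subexponential time. Both lower bounds already hold for one input and one complementarity pair.

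## 1 Introduction

How much computation does it take to solve an optimal control problem for a Linear Complementarity System (LCS) globally? We ask this for the problem

$$
\min\ J=\int_0^T\big(x^\intercal Qx+u^\intercal Uu+v^\intercal Vv\big)\,dt,\tag{1}
$$

$$
\text{subject to}\ \begin{cases}\dot x=Ax+Bv+Fu,\\ w=Cx+Dv+Eu,\\ 0\le v\perp w\ge0,\\ x(0)=x_0,\quad x(T)\text{ free},\end{cases}\tag{2}
$$

where $x(t)\in\mathbb R^n$, $u,v\in L^2([0,T];\mathbb R^m)$, $U$ is positive definite, and $Q,V$ are positive semidefinite. The infimum is denoted by $J^*$. We never assume that it is attained.

Vieira, Brogliato and Prieur [18] derive first-order conditions for this problem. They combine a direct and an indirect method to obtain precise solutions quickly, without guessing the switching sequence. Their sufficiency theorem [18, Theorem 3] compares only trajectories that visit the same modes at the same times. Recent solvers based on complementarity programming [10, 15] are also local.

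The usual global methods have exponential bounds. Mixed-integer programming [4] is exponential in the number of time steps, hence in a power of $1/\varepsilon$. So is the unpruned max-plus method for switched linear-quadratic problems [14]. Dynamic programming on a grid is exponential in $n$. Alla, Falcone and Saluzzi [1, 16] replace the grid by a tree of trajectories whose nearby nodes are merged, and prove error estimates.

The lower bounds known to us concern other models. They treat discrete-time hybrid systems [5], stochastic dynamics given by an oracle [7], or differential equations whose right-hand side is an arbitrary polynomial-time Lipschitz function [12]. In (1)(2) with bounded data, there is no fast dynamics, no long horizon and no cheap control. When $m=1$, there is also only one scalar nonlinearity.

This article shows that, for the class of Definition 1, the complexity at accuracy $\varepsilon=2^{-L}$ is governed by

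$$
n_*=\min\Big\{n,\ \frac{mL}{\log L}\Big\}.\tag{3}
$$

Section 2 gives a global method of cost $\varepsilon^{-O(m+n_*)}$, up to a polynomial factor. For fixed $m$ it is polynomial in $n$ and quasi-polynomial in $1/\varepsilon$. Section 3 is the main part: it proves that the optimal value can encode a nondeterministic computation with a memory of order $n_*L$ bits. Section 4 deduces conditional lower bounds that match the method. It also shows that computing $L$ bits of $J^*$ is PSPACE-complete for one fixed LCS with $m=1$, when $Q$ and $x_0$ vary. Section 5 concludes, and auxiliary results are in the Appendix.

**Notation and definitions** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\partial$ for the time derivative and $\mathbf 1$ for the vector of ones. Inequalities and positive and negative parts $z^\pm$ are componentwise. The $p$-jet of a function at a point is the list of its derivatives of orders $0,\dots,p$ there. $\mathrm{SOL}(q,D)$ is the set of $v$ with $0\le v\perp Dv+q\ge0$. The symbol $\log$ denotes the logarithm in base 2, and $L\ge2$ is an integer. Algorithms receive rational data of total bit length $\Sigma$, and time is counted in bit operations. Auxiliary letters are local to each section.

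## 2 A global direct method for the optimal control problem (1)(2)

### 2.1 Preliminaries

**Definition 1.** *Let $\kappa\ge1$. The class $\mathcal C_\kappa$ consists of the problems (1)(2) in which $T$, $|x_0|$ and the norms of $A,B,C,D,E,F,Q,U,U^{-1},V$ are at most $\kappa$, and in which one of the following conditions, specified with the data, holds:*

*(a) $\mathrm{SOL}(q,D)$ is a singleton $\{\lambda(q)\}$ for every $q$, and $\lambda$ is $\kappa$-Lipschitz;*

*(b) $E$ is invertible, $\|E^{-1}\|\le\kappa$, and $|v|^2\le\kappa(|q|^2+v^\intercal Vv)$ whenever $v\in\mathrm{SOL}(q,D)$.*

Condition (a) holds for some $\kappa$ exactly when $D$ is a P-matrix [8]. Condition (b) allows any $D$ when $V$ is positive definite. In this section $c$ denotes constants that depend only on $\kappa$.

We parametrize trajectories by an unconstrained control $z\in L^2([0,T];\mathbb R^m)$. In case (a), set $u=z$ and $v=\lambda(Cx+Ez)$. In case (b), set $v=z^-$, $w=z^+$ and $u=E^{-1}(w-Dv-Cx)$. In both cases $(u,v)=\Phi(x,z)$, where $\Phi$ is $c$-Lipschitz and $\Phi(0,0)=0$. The dynamics becomes
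$$\dot x=f(x,z)=Ax+G\Phi(x,z),\qquad G=(F\ \ B).$$
The running cost $f_0(x,z)$ is the squared norm of a $c$-Lipschitz map vanishing at the origin, and $|z|^2\le c(|x|^2+f_0(x,z))$.

**Lemma 1.** *One has $J^*\le c$, and $J(z)\le J^*+1$ implies $\|x\|_\infty+\|z\|_{L^2}\le c$. Within $\mathcal C_\kappa$, the value $J^*$ is $c$-Lipschitz in $(Q,x_0)$.*

*Proof.* The control $z=0$ gives the first bound. The second follows from $|\dot x|\le c(|x|+\sqrt{f_0})$ and Gronwall's inequality. For controls bounded in $L^2$, the cost is uniformly Lipschitz in $(Q,x_0)$, which gives the last claim. □

### 2.2 Consistency of the scheme

Let $1/\delta\ge2$ be an integer and $h=T\delta^6$. Let $\mathcal Z$ be the set of points of the lattice $(\delta/\lceil\sqrt m\rceil)\mathbb Z^m$ with norm at most $1/\delta$. Comparing volumes gives $\#\mathcal Z\le(c/\delta^2)^m$. To a word $(z_k)_{0\le k<\delta^{-6}}$ over $\mathcal Z$ we associate

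$$
x_{k+1}=x_k+hf(x_k,z_k),\qquad J_h=\sum_k hf_0(x_k,z_k).\tag{4}
$$

**Proposition 1.** *For every word, the corresponding piecewise constant control has cost within $c\delta$ of $J_h$. Some word satisfies $J_h\le J^*+c\delta$.*

*Proof.* For controls bounded by $1/\delta$, the exact and discrete states are bounded by $c/\delta$. The Euler error is then at most $ch/\delta$ and the cost error is at most $ch/\delta^2$. This proves the first claim.

Take $z$ with $J(z)\le J^*+\delta$. Define $\tilde z=0$ where $|z|>1/\delta$, and elsewhere round $z$ towards zero to the lattice. By Lemma 1, the set $\{|z|>1/\delta\}$ has measure at most $c\delta^2$, and $\|z-\tilde z\|_{L^1}\le c\delta$. The new state $\tilde x$ is therefore within $c\delta$ of $x$. On that set the new running cost is at most $c$. Elsewhere the running cost changes by at most $c\delta(1+|z|)$. Hence $J(\tilde z)\le J^*+c\delta$.

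Choose independent uniform times $\tau_k\in[kh,(k+1)h]$ and set $z_k=\tilde z(\tau_k)$. The vectors
$$hf(\tilde x(\tau_k),z_k)-\tilde x((k+1)h)+\tilde x(kh)$$
are independent, centred and bounded by $ch/\delta$. By Doob's $L^2$ inequality, the largest norm of their partial sums has expectation at most $c\delta^2$. Likewise, $\sum_k hf_0(\tilde x(\tau_k),z_k)$ has mean $J(\tilde z)$ and standard deviation at most $c\delta$.

Fix an outcome for which these two deviations are at most $c\delta^2$ and $c\delta$. The discrete Gronwall inequality gives $|x_k-\tilde x(\tau_k)|\le c\delta^2$. Since $f_0$ is $(c/\delta)$-Lipschitz in $x$ on the relevant set, $J_h\le J(\tilde z)+c\delta$. □

### 2.3 Pruning and complexity

The algorithm keeps a list of words, each with its current state and accumulated cost in (4). It starts from the empty word and repeats the following $\delta^{-6}$ times:

1. Extend every word of the list by every letter of $\mathcal Z$.
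2. Scan the extensions by increasing cost. Keep one only if its state is at distance more than $\delta^8$ from the states already kept in this scan.

It returns the cheapest word of the last list.

**Proposition 2.** *The returned word satisfies $J_h\le\min J_h+c\delta$. Each list has at most $(c\delta^{-9})^{\min\{n,2mp\}}$ entries, where $p\le c\log(2/\delta)/\log\log(2/\delta)$.*

*Proof.* Fix an optimal word. By induction, the $k$-th list contains an entry whose state is within $e_k$ of the optimal state, and whose cost exceeds that of the optimal prefix by at most $\sum_{j<k}che_j/\delta$. Here $e_0=0$ and $e_{k+1}=(1+ch)e_k+\delta^8$. Indeed, the extension of such an entry by the optimal letter is either kept, or lies within $\delta^8$ of a kept entry of no greater cost. Since $e_k\le c\delta^2$, the first claim follows.

By the binomial formula, every state at step $k$ has the form
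$$
x_k=(I+hA)^kx_0+\sum_{i\ge0}A^iGa_i,\qquad a_i=h^{i+1}\sum_{j<k}\binom{k-1-j}{i}\Phi(x_j,z_j),
$$
with $|a_i|\le cT^i/(\delta\,i!)$. For some $p$ as in the statement, the terms with $i\ge p$ have total norm at most $\delta^8/4$. All states of the list thus lie within $\delta^8/4$ of one affine space of dimension at most $\min\{n,2mp\}$. Their projections on this space are $\delta^8/2$-separated and lie in a ball of radius $c/\delta$. Comparing volumes finishes the proof. □

All computations can be done exactly. In case (a), $\lambda$ is evaluated by trying the $2^m$ complementary bases. Each step applies a rational affine map of polynomial size, so bit lengths grow at most linearly with the number of steps. Taking $\delta=\varepsilon/c$ in Propositions 1 and 2 gives the following result.

**Theorem 1.** *For a problem in $\mathcal C_\kappa$ and $\varepsilon=2^{-L}$, the algorithm computes $J^*$ within $\varepsilon$, together with a piecewise constant $z$ whose trajectory satisfies (2) exactly and has cost at most $J^*+\varepsilon$. It runs in time*
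$$\Sigma^{O(1)}\,\varepsilon^{-c(m+n_*)},$$
*where $c$ depends only on $\kappa$.*

**Remark.** *Merging nearby nodes is the device of [1, 16]. The affine space above is a translate of a Krylov space, as used in model reduction [2]. The rate $L^2/\log L$ is the one known for the metric entropy of entire functions [13].*

## 3 Encoding computations in the problem (1)(2)

The construction has three steps. We encode a tiling by smooth complementary signals, carry these signals on $m$ nonnegative inputs, and then use the complementarity in (2) to cancel the cost of those inputs.

### 3.1 Preliminaries

Fix a finite set of tiles. Each tile $\sigma$ has horizontal colours $\mathrm{left}(\sigma)\ne\mathrm{right}(\sigma)$ and vertical colours $\mathrm{bot}(\sigma),\mathrm{top}(\sigma)\in\{0,\dots,\beta-1\}$, where $\beta\ge2$. One horizontal colour $q_0$ is distinguished.

**Definition 2.** *Let $\omega^0,\omega^1$ be words of $N$ vertical colours. A tiling with $S$ rows starting from $\omega^0$ is a sequence $\sigma_0,\dots,\sigma_{SN-1}$ such that $\mathrm{left}(\sigma_0)=q_0$, the first $N$ bottom colours spell $\omega^0$, and*
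$$\mathrm{right}(\sigma_j)=\mathrm{left}(\sigma_{j+1}),\qquad\mathrm{top}(\sigma_j)=\mathrm{bot}(\sigma_{j+N})$$
*whenever the indices are in range. It ends at $\omega^1$ if the last $N$ top colours spell $\omega^1$ and the last right colour is $q_0$.*

*The triple $(\omega^0,\omega^1,S)$ is* positive *if some tiling with $S$ rows starts from $\omega^0$ and ends at $\omega^1$. It is* negative *if no tiling with $S-1$ rows starts from $\omega^0$.*

Tilings encode nondeterministic computations with $N$ cells and $S$ steps (Appendix B). Throughout this section, $S\ge2$, $d$ is odd, and

$$N=md\ell,\qquad k=62d,\qquad H=512k^4,\qquad\Gamma=2^\ell(SN)^d.$$

We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le\Gamma^cY$ with $c$ depending only on the tile set. In particular $k^{O(k)}$, $N^{O(d)}$, $\beta^\ell$ and $SN$ are all $\lesssim1$.

### 3.2 From tilings to smooth complementary signals

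**Definition 3.** *A* signal system *for $y=(y_1,\dots,y_r):[0,SN]\to(\mathbb R^m)^r$ consists of:*

- *$\tilde O(1)$ scalar linear equations $\mathcal L_i(\partial)y=0$ of order at most $2d$, with constant coefficients $\lesssim1$;*
- *inequalities $y_j\ge0$ for $j$ in a set $\mathcal J$;*
- *equations $bb'=0$ for certain pairs $(b,b')$ of scalar components of the $y_j$, $j\in\mathcal J$;*
- *an initial and a final $(k-1)$-jet, both $\lesssim1$.*

*A $\gamma$-solution is a $C^k$ function with the prescribed initial jet such that $|\mathcal L_i(\partial)y|\le\gamma$ and $|bb'|\le\gamma$ on $[0,SN]$, and $y_j\ge-\gamma\mathbf 1$ on $\frac12\mathbb Z\cap[0,SN)$ for $j\in\mathcal J$.*

**Proposition 3.** *To each triple one can associate a signal system, with $r$ depending only on the tile set, such that:*

1. *If the triple is positive, the system has an exact solution with both prescribed jets. Its $(k-1)$-th derivative is Lipschitz, and its derivatives up to order $k$ are $\lesssim1$.*
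2. *If the triple is negative, the system has no $\Gamma^{-c}$-solution, for a constant $c$ depending only on the tile set.*

*Proof.* Call $[j,j+1]$ period $j$. Its row is $\lfloor j/N\rfloor$, and its phase is
$$(\lfloor j/N\rfloor\bmod3,\ j\bmod m).$$
For a phase $\varphi$, let $\varphi+1$ be obtained by adding one to the first entry.

*Clocks.* Let $g(s)=\sin^k(\pi s)$. Split its $31d$ nonconstant harmonics into 31 groups of $d$. The sum of each group solves an equation of order $2d$. We introduce one signal for each group, and signals for $1$, $\cos(2\pi s/(3N))$ and $\cos(2\pi s/m)$. Each is determined by its equation and its initial jet.

Let $I$ be an arc of $\mathbb R/P\mathbb Z$ with integer endpoints and midpoint $s_I$, where $P\in\{3N,m\}$. Put
$$o_I(s)=\tfrac12\big[\cos(2\pi(s-s_I)/P)-\cos(\pi|I|/P)\big].$$
This is a linear combination of clocks and their first derivatives. It is at least $-1$ everywhere and nonnegative on $I$. At midpoints of periods outside $I$, it is at most $-\sin^2(\pi/(2P))\le-P^{-2}$. The periods of a given phase are those that lie in two such arcs, one for each value of $P$.

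*Registers.* Let $p_0$ be the real monic polynomial with the $d$ roots
$$\lambda=\frac{-\ln\beta+2\pi\mathrm i\nu}{md},\qquad\nu\in\mathbb Z,\ |\nu|<d/2.$$
Put $\hat g(\lambda)=\int_0^1g(s)e^{-\lambda(s-1/2)}ds$. Since $|\mathrm{Im}\,\lambda|\le\pi$ and $g$ is symmetric about $1/2$,
$$\mathrm{Re}\,\hat g(\lambda)\ge\int_0^1\sin^{k+1}(\pi s)\,ds,$$
so $1/\hat g(\lambda)\lesssim1$. Define the real polynomial $p_1$, of degree less than $d$, by
$$\frac{p_1(\varsigma)}{p_0(\varsigma)}=\sum_\lambda\frac1{d\,\hat g(\lambda)(\varsigma-\lambda)}.$$

Suppose that $X$ starts at rest and $p_0(\partial)X=g\,1_{[j,j+1]}$. For $s\ge j+1$, $X(s)$ is a fixed combination of the functions $e^{\lambda(s-j)}$, and
$$
p_1(\partial)X(s)=\Upsilon(s-j-\tfrac12),\qquad\Upsilon(s)=\frac1d\sum_\lambda e^{\lambda s}.\tag{5}
$$
For an integer $i$, $\Upsilon(mi)$ equals $\beta^{-i/d}$ if $d$ divides $i$, and $0$ otherwise. Moreover $e^{\lambda N}=\beta^{-\ell}$ for every root. Hence a pulse in period $j$ is exactly erased by a pulse of relative weight $-\beta^{-\ell}$ in period $j+N$.

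*The system.* Introduce nonnegative, pairwise complementary signals $b_{\sigma\varphi}$, and write $b_\varphi=\sum_\sigma b_{\sigma\varphi}$. Introduce also a signal $h_q$ for each horizontal colour and a register $X_\varphi$ for each phase. Impose

$$
\sum_\varphi b_\varphi=g,\qquad b_\varphi\le1+o_I\quad\text{for both arcs $I$ of }\varphi,\tag{6}
$$

$$
\Big(\int_0^1g\Big)\dot h_q=\sum_{\varphi,\ \mathrm{right}(\sigma)=q}b_{\sigma\varphi}-\sum_{\varphi,\ \mathrm{left}(\sigma)=q}b_{\sigma\varphi},\qquad h_q\ge0,\tag{7}
$$

$$
p_0(\partial)X_\varphi=\sum_\sigma\big(\mathrm{top}(\sigma)b_{\sigma\varphi}-\beta^{-\ell}\mathrm{bot}(\sigma)b_{\sigma,\varphi+1}\big),\qquad|p_1(\partial)X_\varphi|\le M(1-b_{\varphi+2}).\tag{8}
$$

Here $M=\beta(S+1)N\max_\lambda|\hat g(\lambda)|^{-1}$. Thus a register is written during one row, read during the next, and tested during the third.

Each inequality is expressed with nonnegative slack signals. There are $O(m)$ scalar signals. After padding with zero signals, they form $r=O(1)$ vectors in $\mathbb R^m$, each either sign-constrained or free.

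At both ends, the clocks have their exact jets, the jets of the $b_{\sigma\varphi}$ vanish, and $h_q=1_{\{q=q_0\}}$. The initial registers are obtained from rest by writing a fictitious row $-1$ with top colours $\omega^0$. The final registers are obtained from rest by writing row $S-1$ with top colours $\omega^1$. The equations determine the remaining entries of the jets.

Each differential equation used has at most $2d$ characteristic roots. They are simple, lie in the closed left half-plane, have modulus $O(d)$, and are at least $1/N$ apart. By partial fractions, the Green functions and their first $2k$ derivatives are $\lesssim1$ on $[0,\infty)$.

*Proof of 1.* Given the tiling, set $b_{\sigma\varphi}=g$ in period $j$ when $\sigma=\sigma_j$ and $\varphi$ is the phase of $j$, and set it to zero otherwise. Since $g$ vanishes to order $k$ at the integers, the stated regularity and bounds hold.

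Conditions (6) hold by construction. In (7), one unit moves from $h_{\mathrm{left}(\sigma_j)}$ to $h_{\mathrm{right}(\sigma_j)}$ during period $j$. In (8), each pulse is erased $N$ periods after it is written, so every register is at rest while it is tested. At all other times $|p_1(\partial)X_\varphi|\le M$. The final jet is the prescribed one.

*Proof of 2.* Take a $\gamma$-solution. Its clocks are correct up to $\tilde O(\gamma)$. At any time at most one $b_{\sigma\varphi}$ exceeds $\sqrt\gamma$ in modulus. So the one of largest modulus is within $\gamma_1$ of $g$, for some $\gamma_1$ with $\sqrt\gamma\le\gamma_1\lesssim\sqrt\gamma$.

In period $j$, the set $\{g>2\gamma_1\}$ is an interval. By continuity, the index $(\sigma_j,\varphi_j)$ of the largest signal is constant on it. Outside it, all the $b_{\sigma\varphi}$ have modulus at most $3\gamma_1$. Hence these signals are within $\tilde O(\sqrt\gamma)$ of the exact pulses with indices $(\sigma_j,\varphi_j)$.

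Let $\bar y$ solve the linear equations exactly, with these pulses and the prescribed initial jet. The bounds on the Green functions give $|y-\bar y|\lesssim\sqrt\gamma$. Take $\gamma=\Gamma^{-c}$ with $c$ large. Then $\bar y$ violates its inequalities on $\frac12\mathbb Z\cap[0,SN)$ by less than $\min\{(3N)^{-2},\beta^{-3\ell}\}$.

At midpoints, (6) now forces $\varphi_j$ to be the phase of $j$. At integers, (7) forces the left colour of $\sigma_j$ to be correct for $j\le SN-2$, since the first mismatch would make some $h_q$ equal to $-1$.

Let $-1\le i\le S-3$, and assume that the top colours of all rows before row $i$ match the row above them. Their pulses then cancel. By (5), the test (8) at the midpoint of a period $j_*$ of row $i+2$ shows that
$$
\sum_{\substack{j\text{ in row }i\\ j\equiv j_*\ (\mathrm{mod}\ md)}}\beta^{-(j_*-j)/(md)}\big(\mathrm{top}(\sigma_j)-\mathrm{bot}(\sigma_{j+N})\big)
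$$
has modulus less than $\beta^{-3\ell}$. This number belongs to $\beta^{-3\ell}\mathbb Z$, so it is zero. By uniqueness of base-$\beta$ expansions, every term is zero. Varying $j_*$ shows that row $i$ matches row $i+1$.

By induction, rows $0,\dots,S-2$ form a tiling starting from $\omega^0$. The triple is therefore not negative. □

### 3.3 From signals to $m$ nonnegative inputs

For an integer $K$, let $\mathbf A$ and $\mathbf B$ be the matrices on $(\mathbb R^m)^K$ given by
$$(\mathbf A\xi)_p=2\xi_p+\xi_{p+1}\quad(0\le p<K,\ \xi_K=0),\qquad\mathbf Ba=(0,\dots,0,a).$$
Then $\|\mathbf A\|\le3$ and $\mathbf A+\mathbf A^\intercal\succeq2I$. For a symmetric, possibly indefinite matrix $W$, consider

$$
\mathcal I(a)=\int_0^1\xi^\intercal W\xi\,dt,\qquad\dot\xi=\mathbf A\xi+\mathbf B(a-\bar a),\qquad\xi(0)=\xi^0.\tag{9}
$$

**Proposition 4.** *To each triple one can associate $K=O(d)$, an integer $\Xi\le\Gamma^{O(1)}$, and $W,\bar a,\xi^0,\xi^1$ of norm at most $\Xi$, such that:*

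1. *If the triple is positive, some continuous $a\ge0$ with $|a|\le\Xi$ gives $\mathcal I(a)\le1$ and $\xi(1)=\xi^1$.*
2. *If the triple is negative, $\mathcal I(a)\ge2$ for every nonnegative $a\in L^2$.*

The signals will occupy different positions within a short period. The obstacle is that a constant matrix $W$ cannot tell positions apart. We overcome it by choosing positions with pairwise distinct differences, as in the classical assignment of radio channels [3].

Put $R=2^{2r+1}$ and $\theta_i=i/(2R)$. Call an index $i$ *used* if it is congruent modulo $R$ to one of $2,4,\dots,2^{2r}$. Define three spaces of $\mathbb R^m$-valued functions:

- $\mathcal P$, the polynomials of degree less than $k$;
- $\mathcal S$, the functions $f(\tau)=\sum_\nu z_\nu(\tau)e^{2\pi\mathrm i\nu\tau}$, where $\nu$ is odd, $|\nu|<R$, and the $z_\nu$ are complex polynomials of degree less than $k$;
- $\mathcal K$, the trigonometric polynomials with integer frequencies $2R\le|\nu|\le2R(2R+1)$.

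Then $\mathcal V=\mathcal S\oplus\mathcal K$ is the kernel of $P(\partial)$ for a real monic polynomial $P$. Set $K=1+\deg P$. On these spaces, $\|f\|_t$ denotes the Euclidean norm of the coefficients in the basis $(\tau-t)^pe^{2\pi\mathrm i\nu\tau}/p!$.

For $f\in\mathcal S$, define $f^i=\sum_\nu z_\nu e^{2\pi\mathrm i\nu\theta_i}\in\mathcal P$. Then
$$f^{i+R}=-f^i,\qquad f=f^i\ \text{ on }\mathbb Z+\theta_i,\qquad\sum_{i=0}^{R-1}\|f^i\|_t^2=R\|f\|_t^2,$$
and $f\mapsto(f^0,\dots,f^{R-1})$ is a bijection onto $\mathcal P^R$. We read two copies of the signals from $f$:
$$y_j[f]=f^{2^j}(\cdot+\theta_{2^j}),\qquad\hat y_j[f]=f^{2^{r+j}}(\cdot+\theta_{2^j}),\qquad1\le j\le r.$$

Let $\Omega$ be a multiple of $H$, and put $\Delta=\Omega^d$ and $\Theta=\Omega SN$. Note that $\Theta\lesssim\Delta$. **The constants in $\lesssim$ and $\tilde O$ will not depend on $\Omega$.** In the time variable $t=\Omega s$, define
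$$
q_t(y,\hat y)=\sum_i\mathcal L_i(\Omega\partial)y(t)\,\mathcal L_i(\Omega\partial)\hat y(t)+\sum_{(b,b')}b(t)\hat b'(t),
$$
$$
\mathcal G_t(f)=\Delta^{14}\sum_{j=1}^r\|f^{2^j}-f^{2^{r+j}}\|_t^2+\Delta\,q_t(y[f],\hat y[f]).
$$
Here $\hat b'$ is the component of $\hat y$ corresponding to $b'$. The bilinear form $q_t$ has coefficients $\lesssim\Delta^4$.

**Lemma 2.** *There is a quadratic form $\mathcal G$ on $\mathcal S$, with coefficients $\lesssim\Delta^{14}$, such that for all real $t$,*
$$|\mathcal G(f(t+\cdot))-\mathcal G_t(f)|\lesssim\Delta^{14}\|f\|_t\max_{i\text{ unused}}\|f^i\|_t.$$

*Proof.* Expanding the squares writes $\mathcal G_t(f)$ as $\Delta^{14}\sum_{j=1}^{2r}\|f^{2^j}\|_t^2$ plus terms $\mathfrak b(f^i(t+\cdot),f^{i'}(t+\cdot))$. In these terms, $i\ne i'$ belong to $\{2,4,\dots,2^{2r}\}$ and the bilinear forms $\mathfrak b$ do not depend on $t$.

Replace the first sum by $\Delta^{14}R\|f\|_t^2$, and each other term by
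$$
\sum_{p=0}^{R-1}\mathfrak b\big(f^{i+p}(t+\cdot),f^{i'+p}(t+\cdot)\big)=R\sum_\nu e^{2\pi\mathrm i\nu(\theta_i-\theta_{i'})}\,\mathfrak b\big(z_\nu(t+\cdot),z_{-\nu}(t+\cdot)\big).
$$
The coefficients of $f(t+\cdot)$ are $e^{2\pi\mathrm i\nu t}z_\nu(t+\cdot)$, and their phases cancel on the right. The result is therefore a fixed quadratic form in $f(t+\cdot)$.

The nonzero differences of $2,4,\dots,2^{2r}$ are distinct modulo $R$. So every added term contains an unused index. □

*Proof of Proposition 4.* *Construction.* Let $Z\subset\{0,\dots,2R-1\}$ consist of the unused indices and the indices $2^j$, $j\in\mathcal J$. Define
$$
\chi(\tau)=1-\cos(4\pi R\tau)+\prod_{i\in Z}\big(1-\cos2\pi((2R+1)\tau-\theta_i)\big).
$$
This function vanishes exactly on the sets $\mathbb Z+\theta_i$, $i\in Z$, and is comparable to the squared distance to its zero set. If $\bar\chi$ is its mean, then $(\chi-\bar\chi)\mathbf 1\in\mathcal K$.

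Put $\alpha=2/\Theta$ and $\bar a=(\Delta^{20}\bar\chi+\Delta^{-19})\mathbf 1$. On $[0,\Theta]$ consider the system $(\partial-\alpha)^K\eta_{\rm full}=a-\bar a$. Let $\eta_\chi\in\mathcal K$ solve $(\partial-\alpha)^K\eta_\chi=\Delta^{20}(\chi-\bar\chi)\mathbf 1$, and set $\eta=\eta_{\rm full}-\eta_\chi$. Then

$$
a=(\Delta^{20}\chi+\Delta^{-19})\mathbf 1+(\partial-\alpha)^K\eta.\tag{10}
$$

Let $\eta_t\in\mathcal V$ have the same $(K-2)$-jet as $\eta$ at $t$. Write
$$(\partial-\alpha)^K\eta_t=f_t+\psi_t,\quad f_t\in\mathcal S,\ \psi_t\in\mathcal K,\qquad e=P(\partial)\eta,$$
and define
$$
\mathcal I=\int_0^\Theta\Big(\Delta^{120}|e(t)|^2+\Delta^{-2}\|f_t\|_t^2+\mathcal G(f_t(t+\cdot))\Big)dt.\tag{11}
$$
Neither $e$ nor $f_t$ changes when an element of $\mathcal K$ is added to $\eta$. The integrand is therefore a constant quadratic form in the $(K-1)$-jet of $\eta_{\rm full}$.

For $Y\in\mathcal P^r$, let $f\langle Y\rangle\in\mathcal S$ be the function with $y[f]=\hat y[f]=Y$ and $f^i=0$ for unused $i$. Let $Y_0$ and $Y_\Theta$ be the Taylor polynomials of the two prescribed jets, in the variable $t$. We give $\eta$ the initial $(K-1)$-jet of $(\partial-\alpha)^{-K}f\langle Y_0\rangle$, the inverse being taken in $\mathcal V$. The target jet at $\Theta$ is defined in the same way from $Y_\Theta$.

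*Positive triples.* Let $y$ be the solution from Proposition 3 and put $Y(t)=y(t/\Omega)$. Let $Y_l$ be the Taylor polynomial of $Y$ of degree $k-1$ at the integer $l$. On $[l,l+1]$, the $(k-1)$-jet of $Y-Y_l$ is $\lesssim\Omega^{-k}=\Delta^{-62}$.

Glue the functions $(\partial-\alpha)^{-K}f\langle Y_l\rangle$ by Lemma 3(iii). This gives a function $\eta$ with the required jets at both ends. On $[l,l+1]$ it satisfies
$$
|e|+|(\partial-\alpha)^K\eta-f\langle Y_l\rangle|+\|f_t-f\langle Y_l\rangle\|_t\lesssim\Delta^{-62}.
$$
Since $q_t(Y,Y)=0$, Lemma 2 shows that the integrand of (11) is $\lesssim\Delta^{-2}$. Hence $\mathcal I\lesssim\Delta^{-1}$.

The integers are zeros of $\chi$. At each zero of $\chi$ in $[l,l+1]$, the function $f\langle Y_l\rangle$ equals either $0$ or $y_j(l/\Omega)$ with $j\in\mathcal J$, so it is nonnegative there. Its derivative is $\lesssim1$. If $\varrho$ is the distance from $t$ to the nearest zero, (10) gives, in each component and for a constant $c>0$,
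$$a(t)\ge c\Delta^{20}\varrho^2-\tilde O(\varrho)+\Delta^{-19}-\tilde O(\Delta^{-62})\ge\Delta^{-19}-\tilde O(\Delta^{-20}).$$
Thus $a\ge0$ and $\mathcal I\le1$ once $\Delta$ exceeds a fixed power of $\Gamma$. Also $a$ is continuous and $|a|\lesssim\Delta^{20}$.

*Negative triples.* Let $a\ge0$ be any $L^2$ input, and put
$$\mathcal N^2=1+\int_0^\Theta\big(\Delta^{120}|e|^2+\Delta^{-2}\|f_t\|_t^2\big)dt.$$

*Step 1: the local models vary slowly.* Lemma 3(i)(ii) gives, for $|t-t'|\le H$,
$$
\|f_t-f_{t'}\|_t+\|\psi_t-\psi_{t'}\|_t\lesssim\Delta^{-60}\mathcal N.\tag{12}
$$
Averaging over a unit interval gives $\|f_t\|_t\lesssim\Delta\mathcal N$ for every $t$. The norm on $\mathcal K$ does not depend on $t$, and $\psi_0=0$. Summing (12) therefore gives $\|\psi_t\|_t\lesssim\Delta^{-59}\mathcal N$.

*Step 2: signs.* Let $\tau\in[0,\Theta)$ be a zero of $\chi$. Integrate (10) against a fixed smooth probability density, rescaled to have support in $(\tau,\tau+\Delta^{-20})$. The terms contribute as follows:

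- $\Delta^{20}\chi+\Delta^{-19}$ contributes $\tilde O(\Delta^{-19})$;
- $f_\tau+\psi_\tau$ contributes $f_\tau(\tau)+\tilde O(\Delta^{-19}\mathcal N)$;
- $(\partial-\alpha)^K(\eta-\eta_\tau)$ contributes $\tilde O(\Delta^{40}\Delta^{-60}\mathcal N)$, by two integrations by parts and Lemma 3(ii).

Using $a\ge0$ and (12), we obtain, componentwise,
$$
f_t(\tau)\ge-\tilde O(\Delta^{-19}\mathcal N)\qquad\text{for }|t-\tau|\le H.\tag{13}
$$

*Step 3: unused positions.* Let $i$ be unused. Take $k+1$ consecutive points $\tau_0,\dots,\tau_k$ of $\theta_i+\frac12\mathbb Z$ in $[0,\Theta)$, within distance $H$ of $t$. They are all zeros of $\chi$, and at these points $f_t$ equals $f_t^i$ and $-f_t^i$ alternately.

The $k$-th finite difference of the polynomial $f_t^i$ vanishes, so $\sum_p\binom kpf_t(\tau_p)=0$. Together with (13), this gives $|f_t(\tau_p)|\lesssim\Delta^{-19}\mathcal N$. Lagrange interpolation then gives $\|f_t^i\|_t\lesssim\Delta^{-19}\mathcal N$. By Lemma 2,
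$$\mathcal G(f_t(t+\cdot))=\mathcal G_t(f_t)+\tilde O(\Delta^{-4}\mathcal N^2).$$

*Step 4: the two copies.* Let $\mu^2=\sum_j\|f_t^{2^j}-f_t^{2^{r+j}}\|_t^2$. Replacing $\hat y[f_t]$ by $y[f_t]$ changes $\Delta q_t$ by $\tilde O(\Delta^6\mathcal N\mu)$, which is at most $\Delta^{14}\mu^2+\tilde O(\Delta^{-2}\mathcal N^2)$. Hence
$$
\mathcal G(f_t(t+\cdot))\ge\Delta\,q_t(y[f_t],y[f_t])-\tilde O(\Delta^{-2}\mathcal N^2).\tag{14}
$$

*Step 5: extracting a signal.* Glue the polynomials $y[f_l]$, $l=0,\dots,\Theta$, into a function $Y$ by Lemma 3(iii). By (12), we may replace $y[f_t]$ by $Y$ in (14).

The function $t\mapsto q_t(Y,Y)$ is a sum of $\tilde O(1)$ terms $\Psi$, each a square or a product $bb'$. On each interval $[jH,(j+1)H]$, every $\Psi$ is within $\tilde O(\Delta^{-55}\mathcal N^2)$ of a polynomial of degree at most $2k$.

For an integer $l<\Theta$ and $j\in\mathcal J$, the $j$-th block of $Y(l)$ is $f_l(l+\theta_{2^j})$. So (13) gives $\Psi(l)\ge-\tilde O(\Delta^{-18}\mathcal N^2)$. Apply Lemma 4 on each interval, after adding a constant of this size to the polynomial. Summing yields
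$$\int_0^\Theta\Psi\ge\max|\Psi|-\tilde O(\Delta^{-17}\mathcal N^2).$$
Altogether,
$$\mathcal I\ge\mathcal N^2-1+\Delta\sum_\Psi\max|\Psi|-\tilde O(\Delta^{-1})\,\mathcal N^2.$$

For $\Delta$ above a fixed power of $\Gamma$, the last coefficient is at most $1/4$. Then $\mathcal I<2$ implies $\mathcal N\le2$ and $\max|\Psi|\le3/\Delta$ for every $\Psi$. Since $\Omega$ is even, $s\mapsto Y(\Omega s)$ is then a $2\Delta^{-1/2}$-solution. For $\Delta$ above a fixed power of $\Gamma$, this contradicts Proposition 3. So $\mathcal I\ge2$.

*Rescaling.* Choose $\Omega=H\lceil\Gamma^{c/d}\rceil$, with $c$ large enough for all the requirements above. Then $\Delta$ and $\Theta^K$ are at most $\Gamma^{O(1)}$. The variables
$$\xi_p(t)=\Theta^{p-K}\big((\partial-\alpha)^p\eta_{\rm full}\big)(\Theta t),\qquad0\le p<K,$$
turn the system and (11) into (9), with the stated bounds. □

### 3.4 Cancelling the cost of the input

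Problem (9) has an indefinite weight and no input cost. Problem (1)(2) requires $Q\succeq0$ and $U\succ0$. The complementarity condition bridges this difference through an exact identity.

Take $T=1$, $D=E=U=I_m$ and $V=0$. The state is $x=(z,\zeta,b,o,s,y)$, with $z,\zeta\in\mathbb R^{mK}$ and the other four blocks in $\mathbb R^m$. The system is

$$
\begin{gathered}
\dot z=\mathbf Az+\mathbf Bv,\qquad\dot\zeta=\mathbf A\zeta-\mathbf Bb,\qquad\dot b=\dot o=0,\qquad\dot s=-o,\qquad\dot y=u+2v-s,\\
0\le v\perp\tfrac12\mathbf B^\intercal z+v+u\ge0.
\end{gathered}\tag{15}
$$

The weight is
$$
x^\intercal Qx=|y-o|^2+z^\intercal(\mathbf A+\mathbf A^\intercal)z+|\zeta|^2+\frac{(z+\zeta)^\intercal W(z+\zeta)}{4\Xi}.
$$
It is positive semidefinite whenever $\|W\|\le2\Xi$. For a small $\rho>0$, choose the initial state so that
$$b=\rho\bar a,\quad\zeta(1)=\rho\xi^1,\quad z(0)+\zeta(0)=\rho\xi^0,\quad o=s(0)=\mathbf 1/m,\quad y(0)=0.$$
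The condition on $\zeta(1)$ determines $\zeta(0)$, because $\zeta$ is uncontrolled.

**Proposition 5.** *Let $\rho=1/(cm\Xi^4)$, with $c$ a large absolute constant. Put $\epsilon_0=\rho^2/(4\Xi)$ and $J_0=\int_0^1(|s|^2+|o|^2+|\zeta|^2)\,dt-|z(0)|^2$. The problem above belongs to $\mathcal C_{10}$. It satisfies $J^*\le J_0+\frac54\epsilon_0$ for a positive triple, and $J^*\ge J_0+2\epsilon_0$ for a negative one.*

*Proof.* The norm bounds are immediate, and (a) holds with $\lambda(q)=q^-$. The equation $v^\intercal w=0$ gives
$$|u|^2=|u+2v|^2+2z^\intercal\mathbf Bv=|\dot y+s|^2+\frac d{dt}|z|^2-z^\intercal(\mathbf A+\mathbf A^\intercal)z.$$
Since $y(0)=s(1)=0$, we have $\int_0^1\dot y^\intercal s=\int_0^1y^\intercal o$. Moreover $(z+\zeta)/\rho$ solves (9) with $a=v/\rho$. Hence every admissible trajectory satisfies

$$
J=J_0+\int_0^1(|\dot y|^2+|y|^2)\,dt+|z(1)|^2+\epsilon_0\,\mathcal I(v/\rho).\tag{16}
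$$

This proves the bound for negative triples.

For a positive triple, take $a$ from Proposition 4. Let $\bar v=\rho a$ and let $\bar z$ be the corresponding response. Then $\bar z(1)=0$ and $|\bar z|=O(\rho\Xi)$. Set
$$h=\max\{s+\tfrac12\mathbf B^\intercal\bar z,\ \bar v\}$$
componentwise. Since $0\le\bar v\le h$, there are inputs $v^j$ converging weakly to $\bar v$ with $v^j_i(t)\in\{0,h_i(t)\}$. Their responses $z^j$ converge uniformly to $\bar z$.

The choices $w^j=h-v^j$ and $u^j=w^j-v^j-\frac12\mathbf B^\intercal z^j$ satisfy (15). They give
$$\dot y^j=h-\tfrac12\mathbf B^\intercal z^j-s\ \longrightarrow\ (\bar v-\tfrac12\mathbf B^\intercal\bar z-s)^+\quad\text{uniformly}.$$
The limit is $O(\rho\Xi)$. Since $s=(1-t)\mathbf 1/m$, it vanishes outside a final interval of length $O(m\rho\Xi)$. By (16), $J^*\le J_0+\epsilon_0+O(m\rho^3\Xi^3)$. The choice of $\rho$ makes the last term at most $\epsilon_0/4$. □

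The matrices in (15) are rational. By Lemma 1, rounding $W$ and $x_0$ with error a small multiple of $\epsilon_0$ preserves a gap of $\epsilon_0/2$, and $Q$ stays semidefinite.

The numbers $W$, $x_0$ and $J_0$ are given by the explicit formulas above. These involve elementary functions, integrals of exponential polynomials, and linear algebra in dimension $O(md)$, with all entries and inverses bounded by $\Gamma^{O(1)}$. No sum runs over the $S$ rows. The required $O(\log\Gamma)$ bits can therefore be computed in time polynomial in $N$ and $\log S$. Propositions 3, 4 and 5 thus prove the following.

**Theorem 2.** *For each tile set there is a constant $c$ with the following property. Given $m$, an odd $d$, $\ell$, and a triple with $N=md\ell$ and $S\ge2$, one can compute in time polynomial in $N$ and $\log S$:*

- *a problem in $\mathcal C_{10}$ with $m$ pairs, $n\le cmd$, $T=1$, $D=E=U=I$ and $V=0$;*
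- *a rational number $\bar J$ and an integer $L\le c(\ell+d\log(SN))$.*

*They satisfy $J^*\le\bar J$ if the triple is positive, and $J^*\ge\bar J+3\cdot2^{-L}$ if it is negative. The matrices in (2) depend only on the tile set, $m$ and $d$.*

## 4 Combining the two results: the complexity of the problem (1)(2)

### 4.1 Optimality of the exponent

We use two hypotheses, separately.

**(ETH)** There is $\delta>0$ such that 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

By the sparsification lemma [11], (ETH) excludes time $2^{o(\nu)}$ for formulas with at most $\nu$ clauses.

**(LS)** Some language accepted by a nondeterministic machine running in polynomial time and linear space cannot be decided deterministically in time $2^{o(\nu)}$, where $\nu$ is the input length.

A failure of (LS) would give, for example, a subexponential algorithm for discrete logarithms on all elliptic curves over prime fields.

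**Definition 4.** *A* regime *is a pair of nondecreasing, polynomially bounded functions $m(L),n(L)$ with positive integer values, computable in time polynomial in $L$, such that $n_*(L+1)=O(n_*(L))$ in (3). An algorithm* solves the regime *if it computes $J^*$ within $\varepsilon=2^{-L}$ for every problem in $\mathcal C_{10}$ with $m(L)$ pairs and at most $n(L)$ states.*

**Theorem 3.** *Every regime with $n\ge m$ is solved in time $\Sigma^{O(1)}\varepsilon^{-O(n_*)}$. Conversely:*

1. *Under (LS), there is $c_0$ such that no regime with $n\ge c_0m$ is solved in time $\Sigma^{O(1)}\varepsilon^{-o(n_*)}$.*
2. *Under (ETH), there is $c_0$ such that no regime with $n\ge c_0m$ is solved in time $\Sigma^{O(1)}\varepsilon^{-o(n_*/\log L)}$.*

*Proof.* The upper bound is Theorem 1.

Fix a nondeterministic machine running in polynomial time and linear space, and take its tile set from Appendix B. Let $c_0\ge1$ be the constant of Theorem 2. For a large constant $c_1$, let $\ell=\lfloor L/c_1\rfloor$, and let $d$ be the largest odd integer not exceeding $\max\{1,n_*/(c_1m)\}$. Then $N=md\ell$ is comparable to $Ln_*$ for large $L$.

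Given an input of length $\nu$, take the least $L$ for which $N-2$ cells suffice for the machine. The growth condition in Definition 4 gives $Ln_*=O(\nu)$. The number $S$ in Appendix B can be taken polynomial in $N$. Hence $\log(SN)=O(\log L)$, with a constant independent of $c_1$. For $c_1$ large, and then $\nu$ large,
$$c_0md\le n(L),\qquad c_0(\ell+d\log(SN))\le L.$$

By Theorem 2, one call to an algorithm solving the regime decides the input, and the instance has size polynomial in $\nu$. A running time $\Sigma^{O(1)}2^{o(Ln_*)}$ would thus decide the language in time $2^{o(\nu)}$. This proves 1.

For 2, use a machine for 3-SAT. A formula with at most $\nu$ clauses has length $O(\nu\log\nu)$, and we pad it to that length. Then $Ln_*$ is comparable to $\nu\log\nu$, and $\log L$ is comparable to $\log\nu$. The excluded running time would be $2^{o(\nu)}$. □

Taking $m$ constant and $n(L)=\lceil c_0\rceil mL$ gives the simplest form of the result.

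**Corollary 1.** *Fix any $m\ge1$ and let $n$ be arbitrary. In $\mathcal C_{10}$, the value $J^*$ can be computed within $2^{-L}$ in time $\Sigma^{O(1)}2^{O(L^2/\log L)}$. The exponent cannot be $o(L^2/\log L)$ under (LS), nor $o(L^2/\log^2L)$ under (ETH). In particular, under (ETH) no algorithm is polynomial in $\Sigma$ and $1/\varepsilon$, even for $m=1$.*

### 4.2 High precision for a fixed system

**Theorem 4.** *Given a problem in $\mathcal C_{10}$, a rational $\bar J$, and $L$ in unary, it is PSPACE-complete to distinguish $J^*\le\bar J$ from $J^*\ge\bar J+2^{-L}$. Hardness holds for one fixed LCS with $m=1$, $D=E=U=T=1$ and $V=0$, with only $Q$ and $x_0$ varying in (1)(2).*

*Proof.* For membership, guess a word in (4) one letter at a time, storing only the current state and cost. Round each stored number to accuracy $\delta^8/n$. The recursion in the proof of Proposition 2 bounds the resulting cost error by $c\delta$. For $\delta$ a small multiple of $2^{-L}$, Proposition 1 gives a nondeterministic algorithm in space polynomial in $\Sigma$ and $L$. Savitch's theorem [17] makes it deterministic.

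For hardness, take a machine deciding a PSPACE-complete language in $N-2$ cells and $2^{O(N)}$ steps. Apply Theorem 2 with $m=d=1$, $\ell=N$ and $S=2^{O(N)}$. Then $L=O(N)$, and the matrices in (2) are fixed. □

**Remark.** *Theorem 4 limits how far the sufficiency theorem of [18] can be freed from its restriction on the history of modes. Unless NP equals PSPACE, no sound optimality test can certify $J^*>\bar J$ whenever $J^*\ge\bar J+2^{-L}$, if its certificates are checkable in time polynomial in the input size and $L$.*

## 5 Conclusion

For the class $\mathcal C_\kappa$, the exponent in the cost of global optimal control grows with the state dimension only up to order $mL/\log L$. In the regimes of Theorem 3, this exponent is optimal under (LS), and optimal up to a factor $\log L$ under (ETH). One complementarity pair already produces the quasi-polynomial growth. These are worst-case results with large constants, and they make no claim about running times on typical instances. Three questions remain: (i) fixed terminal states, and systems outside Definition 1 such as $D=V=0$, where state jumps may occur; (ii) removing the factor $\log L$ under (ETH), and treating $m$ superpolynomial in $L$; (iii) the average cost over initial states.

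## References

[1] A. Alla, M. Falcone, and L. Saluzzi. An efficient DP algorithm on a tree-structure for finite horizon optimal control problems. *SIAM Journal on Scientific Computing*, 41(4):A2384–A2406, 2019.

[2] A. C. Antoulas. *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[3] W. C. Babcock. Intermodulation interference in radio systems. *Bell System Technical Journal*, 32:63–73, 1953.

[4] A. Bemporad and M. Morari. Control of systems integrating logic, dynamics, and constraints. *Automatica*, 35:407–427, 1999.

[5] V. D. Blondel and J. N. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 35:479–489, 1999.

[6] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[7] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5:466–488, 1989.

[8] R. Cottle, J.-S. Pang, and R. Stone. *The Linear Complementarity Problem*. SIAM, 2009.

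[9] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[10] J. Hall, A. Nurkanović, F. Messerer, and M. Diehl. LCQPow – a solver for linear complementarity quadratic programs. arXiv:2211.16341, 2022.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 19:305–332, 2010.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[14] W. M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM Journal on Control and Optimization*, 46:1239–1276, 2007.

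[15] A. Nurkanović, A. Pozharskiy, and M. Diehl. Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432, 2026.

[16] L. Saluzzi, A. Alla, and M. Falcone. Error estimates for a tree structure algorithm solving finite horizon control problems. *ESAIM: Control, Optimisation and Calculus of Variations*, 28:69, 2022.

[17] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[18] A. Vieira, B. Brogliato, and C. Prieur. Quadratic optimal control of linear complementarity systems: first order necessary conditions and numerical analysis. *IEEE Transactions on Automatic Control*, 65(6):2743–2750, 2020. Numbering follows hal-01690400v3.

[19] M. W. Wilson. Necessary and sufficient conditions for equidistant quadrature formula. *SIAM Journal on Numerical Analysis*, 7:134–141, 1970.

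## A Results on exponential polynomials

### A.1 Local estimates and gluing

The notation is that of Section 3.3.

**Lemma 3.** *Let $|t-t'|\le H$.*

*(i) For $f$ in $\mathcal V$ or $\mathcal P$,*
$$\|f\|_{t'}+\max_{p\le K}|f^{(p)}(t')|\lesssim\|f\|_t\lesssim\max_{p\le K-2}|f^{(p)}(t)|.$$
*For $0\le\alpha\le1$, the operators $(\partial-\alpha)^{\pm K}$ have norm $\lesssim1$ on $\mathcal V$.*

*(ii) If $P(\partial)\zeta=e$ and $\zeta$ has zero $(K-2)$-jet at $t$, then $|\zeta^{(p)}(t')|\lesssim\|e\|_{L^2}$ for $p\le K-2$.*

*(iii) Let $f_0,\dots,f_\Theta$ all belong to $\mathcal V$, or all to $\mathcal P$, with $\|f_{l+1}-f_l\|_l\le\epsilon$. There is a $C^K$ function $f$ on $[0,\Theta]$ that has the same $K$-jet as $f_l$ at each integer $l$, and satisfies $|(f-f_l)^{(p)}(t)|\lesssim\epsilon$ for $p\le K$ and $|t-l|\le H$.*

*Proof.* (i) The first inequality follows by expanding and differentiating the basis functions, which costs a factor $k^{O(k)}$. The second is immediate on $\mathcal P$.

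On $\mathcal V$, the Laplace transform of $f(t+\cdot)$ is $P_1/P$, where the coefficients of $P_1$ are at most $2^{O(K)}$ times the size of the jet. The roots of $P$ are at least $2\pi$ apart, so $|P|\ge1$ on the unit circle around each root. Cauchy's formula on these circles bounds the partial fraction coefficients. Up to factors of modulus one, these are the coefficients of $f$.

On the block of frequency $\nu\ne0$, the operator $\partial-\alpha$ is $2\pi\mathrm i\nu-\alpha$ plus a shift of norm at most one. It and its inverse are therefore bounded by constants.

(ii) Each component of $\zeta$ is a convolution of $e$ with the Green function of $P(\partial)$. That function solves the homogeneous equation and has jet $(0,\dots,0,1)$, so (i) applies to it.

(iii) Let $\vartheta(\tau)$ be the multiple of $\int_0^\tau s^K(1-s)^Kds$ with $\vartheta(1)=1$. Its first $K$ derivatives vanish at $0$ and $1$, and are at most $K^{O(K)}$ on $[0,1]$. On $[l,l+1]$, put $f=f_l+\vartheta(\cdot-l)(f_{l+1}-f_l)$ and apply (i). □

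### A.2 Positivity on a grid

The next lemma is a crude quantitative form of the existence of positive quadrature rules on equidistant nodes [19].

**Lemma 4.** *If a real polynomial $p$ of degree at most $2k$ is nonnegative at $0,1,\dots,H-1$, then $\int_0^Hp\ge\max_{[0,H]}|p|$.*

*Proof.* Let $\mu=\max_{[0,H]}|p|$. Markov's inequality [6] gives
$$|p'|\le2(2k)^2\mu/H=\mu/(64k^2).$$
So $p\ge-\mu/(64k^2)$ on $[0,H]$, and $p$ takes the value $+\mu$. It is then at least $\mu/2$ on an interval of length $32k^2$. Hence $\int_0^Hp\ge16k^2\mu-8k^2\mu\ge\mu$. □

## B From machines to tilings

We recall the standard encoding [9] in the form needed above. Consider a one-tape nondeterministic machine. Suppose that, on the given input, all its computations halt within $t$ steps and stay within $N-2$ cells. Mark the first and last of these cells. Modify the machine so that, after accepting, it erases its tape, returns to the first cell and idles there in a special state. This takes at most $3N$ further steps.

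The vertical colours are the tape symbols, the pairs (state, symbol), and a border symbol placed at both ends of each row. The horizontal colours are a blank colour and the pairs (state, direction). There are three kinds of tiles:

- A copying tile has blank sides and the same headless symbol on top and bottom. These are the only tiles that carry the border symbol.
- A transition tile has (state, symbol) at the bottom and the written symbol on top. It shows (new state, direction) on the side to which the head moves, and is blank on the other side. For a stationary move, both sides are blank and the new state appears on top.
- An arrival tile receives (state, direction) on the corresponding side and is blank on the other. It attaches that state to its symbol on top.

Above a configuration with one head, the valid rows are exactly the steps of the machine. Finally, attach to the horizontal colours a parity bit that every tile flips. This ensures $\mathrm{left}(\sigma)\ne\mathrm{right}(\sigma)$. Let $q_0$ be the blank colour with parity zero.

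Let $\omega^0$ be the initial configuration and $\omega^1$ the idle one. For every even $S\ge t+3N+2$, the triple $(\omega^0,\omega^1,S)$ is positive if the machine accepts, and negative otherwise.
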